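\documentclass[11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\PO}{\mathrm{P}_1}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{One-Variable Presburger Logic Meets a Unary Function:\\
Almost-Sure Entailment Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Finite satisfiability of one-variable logic with Presburger constraints is NP-complete. The problem stays decidable if unary function symbols are added, without equality. In the function-free logic one can also decide whether a sentence holds in almost all labelled finite models of another. We show that these two improvements cannot be combined. There is a fixed equality-free sentence, with unary predicates and one unary function, for which it is undecidable whether a given linear inequality between cardinalities holds in almost all of its labelled finite models. With one function it is also undecidable whether a sentence holds in more than half of the structures of some finite size. With two functions, a conditional limit probability cannot be computed even when it is promised to exist and to be $0$ or $1$.
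\end{abstract}

\begin{keyword}
one-variable logic \sep Presburger constraints \sep asymptotic probability \sep model counting \sep undecidability
\end{keyword}
\end{frontmatter}

\section{Introduction}

A satisfiability test tells us whether a sentence has a model, but not what its models usually look like. Let $\mu_n(\varphi\mid\psi)$ be the fraction of the models of $\psi$ with universe $\{1,\dots,n\}$ that satisfy $\varphi$. We say that $\psi$ \emph{almost surely entails} $\varphi$ if this fraction tends to $1$. For first-order sentences over unary predicates the limit can be computed~\cite{Liogonkii,GHKunary}. With a binary predicate it need not exist, and the basic questions about it are undecidable~\cite{Liogonkii,GHKnonunary}. In that setting, however, finite satisfiability is itself undecidable. For first-order sentences about unary functions, the unconditional probabilities always converge~\cite{Lynch}.

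Bednarczyk~\cite{Bednarczyk} introduced $\PO$, the function-free one-variable fragment with Presburger constraints, and proved that its finite satisfiability problem is NP-complete. The proof replaces a model by its \emph{characteristic vector}, which records how many elements realise each $1$-type. One aim of that paper is to find how far this technique reaches. As the NP bound is tight, the natural ways to improve the result are to enlarge the language and to ask a finer question. We study one step of each kind: we admit function symbols, and we count the models behind each characteristic vector.

\subsection{Our contribution}

Let $\PO[k]$ be $\PO$ with $k$ unary function symbols. All predicates are unary and there is no equality. By standard methods, finite satisfiability is decidable for every $\PO[k]$ (Theorem~\ref{thm:sat}), and almost-sure entailment is decidable for $\PO$ (Theorem~\ref{thm:free}).

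Our main result is that almost-sure entailment is undecidable for $\PO[1]$ (Theorem~\ref{thm:main}). The premise can be fixed, and the conclusion can be a single linear inequality between the cardinalities of predicates. By Theorem~\ref{thm:free}, the number of function symbols is optimal.

We obtain two further lower bounds. Finite satisfiability asks whether, for some $n$, the fraction of $n$-element structures satisfying a sentence exceeds $0$. For $\PO[1]$ the question becomes undecidable when $0$ is replaced by $\frac12$ (Theorem~\ref{thm:majority}). For $\PO[2]$, the limit of $\mu_n(\varphi\mid\psi)$ cannot be computed even under the promise that it exists and equals $0$ or $1$ (Theorem~\ref{thm:two}).

\subsection{Our motivations}

Undecidability results for asymptotic probabilities usually define a computation or a piece of arithmetic inside the structures~\cite{CHS,GHKnonunary}. That route is closed here, because a sentence of $\PO[k]$ can impose only a Presburger-definable condition on the cardinalities of its predicates. In our proof multiplication arises only from the \emph{numbers} of models with given cardinalities. We are not aware of an earlier undecidability result for almost-sure entailment in a one-variable logic with decidable finite satisfiability.

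The result also marks a limit for first-order model counting. Ku\v{z}elka showed that the $n$-element models of a fixed sentence can be counted in time polynomial in $n$ for two-variable logic with counting~\cite{Kuzelka21}, and recently for one-variable logic with counting, equality and one unary function~\cite{Kuzelka26}. The same is true of $\PO[k]$. Thus probabilities can be easy to compute for each $n$ while their limit behaviour is undecidable.

\section{Preliminaries}

Structures are finite and non-empty. Logarithms are natural, $0^0=1$, and $|z|$ is the sum of the entries of a non-negative vector $z$.

\subsection{Diophantine and semilinear sets}

We use the following two classical facts.

\begin{lemma}[Davis, Putnam, Robinson, Matiyasevich; see~\cite{Matiyasevich}]\label{lem:mrdp}
For every recursively enumerable $K\subseteq\N$ there is an integer polynomial $G$ such that $y\in K$ iff $G(y,w_1,\dots,w_d)=0$ for some $w\in\N^d$. It is undecidable whether a finite system of integer equations of degree at most two has a solution in positive integers.
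\end{lemma}

A \emph{simple set} has the form $\{b+k_1p_1+\dots+k_lp_l : k\in\N^l\}$, where $b,p_1,\dots,p_l\in\N^m$ and the $p_j$ are linearly independent.

\begin{lemma}[\cite{GinsburgSpanier,Ito}]\label{lem:simple}
Every Presburger-definable subset of $\N^m$ is a finite union of simple sets.
\end{lemma}

Such a union can be found by exhaustive search, since Presburger arithmetic is decidable.

\subsection{Syntax and semantics of the logic $\PO[k]$}

Terms and formulae of $\PO[k]$ are given by
\begin{gather*}
s ::= x \mid f_1(s)\mid\dots\mid f_k(s),\\
\varphi ::= P(s)\mid\neg\varphi\mid\varphi\wedge\varphi\mid
\textstyle\sum_i c_i\cdot\sharp_x[\varphi_i]\ge b\mid
\sum_i c_i\cdot\sharp_x[\varphi_i]\equiv_m b,
\end{gather*}
where $P$ is a unary predicate, $c_i\in\Z$, $b\in\N$ and $m\ge1$. The \emph{counting term} $\sharp_x[\varphi]$ denotes the number of elements satisfying $\varphi$. In a \emph{sentence}, every atom $P(s)$ lies inside a counting term. The logic $\PO$ of~\cite{Bednarczyk} is $\PO[0]$.

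We use the usual abbreviations, and write $\forall x\,\varphi$ for $\sharp_x[\neg\varphi]\le0$. As in~\cite{Bednarczyk}, a sentence is \emph{flat} if it is a conjunction of constraints in which counting terms are not nested.

\subsection{Probabilities}

Fix a finite signature containing the symbols under consideration. We write $\mu_n(\varphi)$ for the fraction of the structures with universe $\{1,\dots,n\}$ that satisfy $\varphi$. Structures are labelled, so isomorphic copies are counted separately. When $\mu_n(\psi)>0$ we put $\mu_n(\varphi\mid\psi)=\mu_n(\varphi\wedge\psi)/\mu_n(\psi)$.

\begin{definition}
A sentence $\psi$ \emph{almost surely entails} $\varphi$ if $\mu_n(\varphi\mid\psi)\to1$ as $n$ runs through the sizes of the models of $\psi$. This holds vacuously if there are finitely many such sizes. A sentence $\varphi$ is \emph{majority satisfiable} if $\mu_n(\varphi)>\frac12$ for some $n$.
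\end{definition}

\subsection{Types and characteristic vectors}

A \emph{$1$-type} specifies which predicates hold of an element. The \emph{characteristic vector} $z$ of a structure lists the number $z_\pi$ of elements of each $1$-type $\pi$. The truth of a $\PO$ sentence depends only on $z$, and the vectors that make it true form an effectively Presburger-definable set. This follows from the flattening and the translation in~\cite{Bednarczyk}, once the guesses made there are written as a disjunction.

\section{Two decidable extensions}

The results of this section use known techniques. We prove them to show that neither ingredient of the lower bound can be dropped.

\subsection{Adding function symbols}

Results of the following kind are known for richer logics~\cite{Rudolph,Kuzelka21}.

\begin{theorem}\label{thm:sat}
Finite satisfiability is decidable for $\PO[k]$. For a fixed sentence $\varphi$, the value $\mu_n(\varphi)$ is computable in time polynomial in $n$.
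\end{theorem}

\begin{proof}
Repeatedly replace an atom $P(f(s))$ of $\varphi$ by $P_f(s)$, where $P_f$ is a fresh predicate with the axiom $\forall x\,(P_f(x)\leftrightarrow P(f(x)))$. This preserves the number of models, and ends with a function-free sentence $\varphi_0$ and a list of axioms. The axioms say exactly that each $f$ sends the elements of each $1$-type $\pi$ to elements whose $1$-types lie in a certain set $\tau_f(\pi)$. So a vector $z$ with $|z|=n$ that makes $\varphi_0$ true is the characteristic vector of exactly
\[
\frac{n!}{\prod_\pi z_\pi!}\;\prod_f\prod_\pi\Bigl(\sum_{\pi'\in\tau_f(\pi)}z_{\pi'}\Bigr)^{z_\pi}
\]
models. Positivity of this number is a Presburger condition on $z$. For fixed $\varphi$ there are polynomially many $z$ with $|z|=n$.
\end{proof}

\subsection{Typical models of function-free sentences}

We use the maximum-entropy method, as Grove, Halpern and Koller~\cite{GHKentropy} do, and keep track of the polynomial factors.

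\begin{lemma}\label{lem:growth}
Let $S=\{b+\sum_{j=1}^l k_jp_j : k\in\N^l\}$ be a simple set with $l\ge1$, and let $g=\gcd(|p_1|,\dots,|p_l|)$. One can compute an algebraic number $\beta\ge1$ and $\kappa\in\frac12\Z$ such that
\[
\sum_{z\in S,\ |z|=n}\frac{n!}{\prod_i z_i!}=\Theta(n^\kappa\beta^n)
\]
for large $n\equiv_g|b|$. For $n\not\equiv_g|b|$ the sum is empty.
\end{lemma}

\begin{proof}
Let $I$ be the union of the supports of the $p_j$, and let $\hat p_j=p_j/|p_j|$. The entropy $H(p)=-\sum_i p_i\log p_i$ has a unique maximiser $q=\sum_j\theta^*_j\hat p_j$ on the convex hull of the $\hat p_j$. It is positive on $I$, because $-u\log u$ has infinite slope at $0$. Optimality means that the numbers
\[
\delta_j=H(q)+\sum_{i\in I}\hat p_{j,i}\log q_i
\]
are non-negative, and vanish when $\theta_j^*>0$. With $\beta=e^{H(q)}$ this reads $\prod_{i\in I}(\beta q_i)^{p_{j,i}}\ge1$, with equality when $\theta_j^*>0$. Conversely, suppose that these conditions hold for convex weights $\theta^*$ and some $\beta>0$. Averaging their logarithms gives $\beta=e^{H(q)}$, and then $q$ is optimal by concavity. So $\beta$ and $J=\{j:\delta_j=0\}$ can be computed by Tarski's decision procedure for the reals.

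Put $n'=n-|b|$. For $z=b+\sum_jk_jp_j$ with $|z|=n$, let $\theta_j=k_j|p_j|/n'$ and $p=\sum_j\theta_j\hat p_j$, so that $z=b+n'p$. Then
\[
H(p)=H(q)-\sum_j\theta_j\delta_j-\sum_{i\in I}p_i\log(p_i/q_i).
\]
The last sum lies between $\frac12\|p-q\|_1^2$ and $\sum_{i\in I}(p_i-q_i)^2/q_i$. By linear independence it is therefore $\Theta(\|\theta-\theta^*\|^2)$.

The summand for $z$ is at most $n^{|b|}e^{n'H(p)}$. Hence the summands for which $p\ge q/2$ fails have a total exponentially smaller than $\beta^n$. By Stirling's formula, each of the others equals
\[
\Theta(n^{\kappa_0}\beta^n)\cdot\exp\Bigl(-\Theta\Bigl(\sum_{j\notin J}k_j+n\|\theta-\theta^*\|^2\Bigr)\Bigr),
\qquad \kappa_0=\sum_{i\notin I}b_i-\frac{|I|-1}2 .
\]
We show that the exponential factors add up to $\Theta(n^{(|J|-1)/2})$, which gives $\kappa=\kappa_0+(|J|-1)/2$.

Fix $j_0$ with $\theta^*_{j_0}>0$, so $j_0\in J$. The value of $k_{j_0}$ is determined by the other $k_j$. For the upper bound, each $j\notin J$ contributes a geometric series, which is $O(1)$, and each $j\in J\setminus\{j_0\}$ contributes a Gaussian sum, which is $O(\sqrt n)$.

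For the lower bound we use that $g$ divides $n'$. Choosing suitable residues modulo $|p_{j_0}|$ for the $k_j$ with $j\ne j_0$, we find a summand with $k_j=n'\theta_j^*/|p_j|+O(1)$ for all $j$. Increase each $k_j$ with $j\in J\setminus\{j_0\}$ by any multiple of $|p_{j_0}|$ below $\sqrt n$, and adjust $k_{j_0}$. This gives $\Omega(n^{(|J|-1)/2})$ summands whose exponential factors are $\Omega(1)$.
\end{proof}

\begin{theorem}\label{thm:free}
Almost-sure entailment is decidable for $\PO$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:simple} and~\ref{lem:growth} to the characteristic vectors of $\psi$ and of $\psi\wedge\neg\varphi$. Fix a residue class of $n$ modulo the product of all the numbers $g$ that arise. On this class, each of the two model counts is eventually zero or is $\Theta(n^\kappa\beta^n)$, where $(\beta,\kappa)$ is the lexicographically largest pair among the contributing simple sets. The entailment holds iff, on every class, the second count is eventually zero or has a strictly smaller pair than the first.
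\end{proof}

\section{Almost-sure entailment with function symbols}

\subsection{Overview of the method}

We build a sentence whose typical $n$-element model determines a real number $t$, a small power of $\log n$. The model has sets $A_0,\dots,A_d$ whose sizes $a_i$ differ from $t^{2^i}$ by less than $\frac23$. This rigidity comes from two opposing effects. Enlarging $A_i$ gives more possible images to the elements mapped into it. Through a linear constraint, it also forces other elements to have a single possible image. Each effect changes the number of models by a power of $n$, and they balance at $a_i=t^{2^i}$.

As $n$ grows, the tuple of differences $a_i-a_{i-1}^2$ visits every point of $\N^d$. Letting one real parameter search through all tuples is an idea of Richardson~\cite{Richardson}. We then add sets whose sizes are proportional to given monomials in $t$ and the $a_i$. They are large enough to be accurate, but too small to disturb the $A_i$. A linear inequality between their sizes tests whether the current tuple solves a Diophantine equation.

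Throughout this section $n$ is sufficiently large and
\[
\lambda=\log n,\qquad \rho=e\lambda,\qquad \Lambda=\rho^{3/4}/e .
\]
The letter $a$ ranges over vectors $(a_0,\dots,a_d)$ of positive integers. Implicit constants may depend on the sentences, but not on $n$ or on the sizes of predicates. An event holds \emph{with high probability} if its probability tends to $1$ in a uniformly random model with universe $\{1,\dots,n\}$.

\subsection{A translation of meters into a sentence}

\begin{definition}
A \emph{linear factor} is the sum of the $a_i$ over a non-empty set of indices. A \emph{quadratic factor} is a sum $\sum_{i,i'=-1}^d\omega_{i,i'}a_ia_{i'}$ with positive integer coefficients, where $a_{-1}=1$. A \emph{meter} is an expression
\[
\xi(a)=e^{-1}\rho^{\eta}\prod_k o_k(a)^{\theta_k}
\]
with finitely many linear or quadratic factors $o_k$, and rational exponents satisfying $\eta>0$, $\theta_k\ge0$ and $\sum_k\theta_k\le1$.
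\end{definition}

Quadratic factors are needed only for Theorem~\ref{thm:two}. Fix a finite list of meters $\xi_j$, with data $\eta_j$, $o_{j,k}$ and $\theta_{j,k}$. Choose an even $r\ge2$ such that all $r\eta_j$ and $r\theta_{j,k}$ are integers. We define a sentence $\psi$ in three steps.

First, $\psi$ says that the predicates in the following table, called \emph{colours}, partition the universe. It requires that $E$ has one element, that each $A_i$ is non-empty, and that $V_{j,1},\dots,V_{j,r}$ have equal sizes for each $j$. The middle column names the sizes.
\[
\begin{array}{l|l|l}
\text{colour}&\text{size}&\text{options for each element}\\\hline
E&1&1\\
A_i\quad(0\le i\le d)&a_i&1\\
V_{j,1},\dots,V_{j,r}&v_j\text{ each}&o_{j,k}(a)\text{ in }r\theta_{j,k}\text{ of these colours, for each }k;\ 1\text{ in the rest}\\
M&|M|&1\\
M'&b_1-|M|&|M|\\
S&b_2&1\\
U&b_3&b_3
\end{array}
\]

Second, $\psi$ restricts the function $f$ so that, once the colours are fixed, each element has the listed number of options. The axiom
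\[
\forall x\,\bigl(C(x)\to C_1(f(x))\vee\dots\vee C_l(f(x))\bigr)
\]
gives each element of colour $C$ exactly $|C_1|+\dots+|C_l|$ options. We thus send $M'$ into $M$, send $U$ into $U$, send the colours with one option into $E$, and realise linear factors by unions of the $A_i$.

If quadratic factors occur, we add a second function symbol $f'$ and finitely many predicates $L_1,L_2,\dots$, exactly one of which holds of each element. An element that should have $\sum\omega_{i,i'}a_ia_{i'}$ options must satisfy $A_i(f(x))\wedge A_{i'}(f'(x))\wedge L_l(x)$ for some $i,i'$ and some $l\le\omega_{i,i'}$, where $A_{-1}=E$. All other elements must satisfy $E(f'(x))\wedge L_1(x)$.

Third, put $\ell=\sum_jr\eta_jv_j$. The sentence contains the linear constraints
\begin{equation}\label{eq:constraints}
0\le n-3(b_1+\ell)\le2,\qquad b_2=b_1+\ell+\tfrac r2|a|,\qquad 8\,(\ell+r|a|+r|v|)\le n,
\end{equation}
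where $n$ is written as $\sharp_x[\top]$. The resulting $\psi$ is flat and has no congruences. It belongs to $\PO[1]$ if all factors are linear, and to $\PO[2]$ otherwise.

Call $(a,v)$ \emph{feasible} if it satisfies the last constraint in~\eqref{eq:constraints}. With $N=\lfloor n/3\rfloor$, the other sizes are then
\begin{equation}\label{eq:sizes}
b_1=N-\ell,\qquad b_2=N+\tfrac r2|a|,\qquad b_3=(n-2N-1)+\ell-r|v|-(1+\tfrac r2)|a|,
\end{equation}
and they lie in $[n/6,n]$ for $n\ge24$. In particular, $\psi$ has models of all sufficiently large sizes.

\subsection{Counting the models}

A colour of size $z$ whose elements have $o$ options contributes the factor $o^z/z!$ to the number of models divided by $n!$. Summed over $|M|$, the colours $M$ and $M'$ contribute $\iota(b_1)$, where
\[
\iota(b)=\sum_{m=1}^b\frac{m^{b-m}}{m!\,(b-m)!}.
\]
Also $\prod_ko_{j,k}(a)^{r\theta_{j,k}}=e^r\rho^{-r\eta_j}\xi_j(a)^r$. So a feasible pair $(a,v)$ occurs in exactly $n!\,W(a,v)$ models, where
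\begin{equation}\label{eq:W}
W(a,v)=\iota(b_1)\cdot\frac1{b_2!}\cdot\frac{b_3^{b_3}}{b_3!}\cdot
\frac{e^{r|v|}\rho^{-\ell}}{\prod_ia_i!}\cdot\prod_j\Bigl(\frac{\xi_j(a)^{v_j}}{v_j!}\Bigr)^r .
\end{equation}

The logarithmic scale comes from $\iota$. The number $b!\,\iota(b)$ counts idempotent maps, and its asymptotics are known~\cite{HarrisSchoenfeld}. A rough estimate is enough for us.

\begin{lemma}\label{lem:iota}
$\iota(b-1)/\iota(b)=\log b+O(\sqrt{\log b})$.
\end{lemma}

\begin{proof}
Let $b$ be large, let $L=\log b$, and let $\tau_m$ be the $m$-th term of $\iota(b)$. Then
\[
\iota(b-1)=\sum_{m=1}^b\Bigl(\frac bm-1\Bigr)\tau_m,
\qquad
\frac{\tau_{m+1}}{\tau_m}=\frac{b-m}{(m+1)^2}\Bigl(1+\frac1m\Bigr)^{b-m}.
\]
The ratio decreases with $m$. For $L/2\le b/m\le2L$ its logarithm is $b/m-L+O(\log L)$. So the ratio is at least $2$ when $b/m\ge L+\sqrt L$, and at most $\frac12$ when $b/m\le L-\sqrt L$. On each side of $b/L$ there are $\Theta(b/L^{3/2})$ integers $m$ with $\sqrt L\le|b/m-L|\le2\sqrt L$. Hence $\tau_m\le2^{-\sqrt b}\,\iota(b)$ whenever $|b/m-L|>2\sqrt L$. These terms contribute at most $b^22^{-\sqrt b}\,\iota(b)$ to $\iota(b)$ and to $\iota(b-1)$. In all other terms, $b/m-1=L+O(\sqrt L)$.
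\end{proof}

Call $a$ \emph{small} if $|a|\le\lambda^{0.02}$, and define
\[
F(a)=r\sum_j\xi_j(a)-\tfrac r2\lambda|a| .
\]
The next lemma says that a typical model nearly maximises $F$, and that $v_j$ is close to $\xi_j(a)$.

\begin{lemma}\label{lem:distribution}
Suppose that every meter in the list satisfies $1\le\xi_j(a)=O(\lambda^{1.01}|a|)$.
\begin{enumerate}
\item[(i)] For every $a$ and every small $a^*$, the probability that $A_0,\dots,A_d$ have sizes $a$ in a random model of $\psi$ is at most
$\exp\bigl(F(a)-F(a^*)+O(\lambda^{0.53}|a|)\bigr)$.
\item[(ii)] Let $\xi_j$ be a meter in the list with $\xi_j(a)=O(\lambda^{0.76}|a|)$. With high probability, if $a$ is small then $v_j=\xi_j(a)+O(\lambda^{0.67})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We estimate the first three factors of~\eqref{eq:W}. Starting from the values $N$, $N$ and $n-2N-1$, we move one unit at a time to the values in~\eqref{eq:sizes}. All intermediate values $b$ lie in $[n/6,n]$, so $\log b=\lambda+O(1)$. We use Lemma~\ref{lem:iota} for the first factor. For the third, one step up multiplies $b^b/b!$ by $(1+1/b)^b=e^{1+O(1/n)}$. Up to summands that depend only on $n$, this gives
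\begin{align*}
\log\iota(b_1)&=\ell\log\lambda+O(\lambda^{-1/2}|v|),\\
\log(1/b_2!)&=-\tfrac r2\lambda|a|+O(|a|),\\
\log(b_3^{b_3}/b_3!)&=\ell-r|v|+O(|a|).
\end{align*}
The main terms of the first and third lines cancel the factor $e^{r|v|}\rho^{-\ell}$. So there is a number $C_n$ such that, for all feasible $(a,v)$,
\begin{equation}\label{eq:logW}
\log W(a,v)=C_n-\tfrac r2\lambda|a|-\sum_i\log a_i!+r\sum_j\log\frac{\xi_j(a)^{v_j}}{v_j!}+O(\lambda^{-1/2}|v|+|a|).
\end{equation}

For a lower bound, let $a$ be small and take $v_j=\lfloor\xi_j(a)\rfloor=O(\lambda^{1.03})$. This pair is feasible. By Stirling's formula, $\log(\xi_j(a)^{v_j}/v_j!)\ge\xi_j(a)-O(\log\lambda)$. Hence
\begin{equation}\label{eq:lower}
\max_v\,\log W(a,v)\ge C_n+F(a)-O(\lambda^{0.53})\qquad\text{for small }a.
\end{equation}

For an upper bound, the inequalities $m!\ge(m/e)^m$ and $\log u\le2(\sqrt u-1)$ give
\[
\log(\xi^m/m!)\le\xi-(\sqrt m-\sqrt\xi)^2\qquad(m\in\N,\ \xi>0).
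\]
Put $\Delta=\sum_j\bigl(\sqrt{v_j}-\sqrt{\xi_j(a)}\bigr)^2$, and note that $|v|\le2\Delta+2\sum_j\xi_j(a)$. As $r\ge2$, it follows from~\eqref{eq:logW} that
\begin{equation}\label{eq:upper}
\log W(a,v)\le C_n+F(a)-\Delta+O(\lambda^{0.51}|a|)\qquad\text{for feasible }(a,v).
\end{equation}
Since $(\sqrt m-\sqrt\xi)^2\ge m/4$ for $m\ge4\xi$, we also have
\begin{equation}\label{eq:sum}
\sum_ve^{-\Delta/2}\le\prod_jO(\xi_j(a))\le\exp\bigl(O(\lambda^{0.51}|a|)\bigr).
\end{equation}

For (i), sum the bound on $W(a,v)$ from~\eqref{eq:upper} over $v$ using~\eqref{eq:sum}, and compare with~\eqref{eq:lower} for $a^*$.

For (ii), condition on any small $a$. By \eqref{eq:lower}--\eqref{eq:sum}, the probability that $\Delta>\lambda^{0.56}$ is at most $\exp(-\frac12\lambda^{0.56}+O(\lambda^{0.53}))$, which tends to $0$ uniformly in $a$. If $\Delta\le\lambda^{0.56}$, then
\[
|v_j-\xi_j(a)|\le\lambda^{0.28}\Bigl(2\sqrt{\xi_j(a)}+\lambda^{0.28}\Bigr)=O(\lambda^{0.67}),
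\]
because $\xi_j(a)=O(\lambda^{0.78})$.
\end{proof}

\subsection{Pinning down the sizes}

\begin{lemma}\label{lem:gap}
Let $T$ be a sufficiently large real, and let $k^*$ be a positive integer minimising $|\sqrt{k^*}-\sqrt T|$. Every positive integer $k$ with $|k-T|\ge\frac23$ satisfies
\[
(\sqrt k-\sqrt T)^2-(\sqrt{k^*}-\sqrt T)^2\ge\frac k{100\,T^2}.
\]
\end{lemma}

\begin{proof}
The quantity $(\sqrt{T+s}-\sqrt T)^2$ grows as $s$ moves away from $0$, and for fixed $s$ it equals $(s^2+o(1))/(4T)$. So the first square is at least $(1-o(1))/(9T)$. Some integer is within $\frac12$ of $T$, so the second square is at most $(1+o(1))/(16T)$. The difference is thus at least $1/(25T)$, which suffices for $k\le4T$. For $k>4T$ the first square is at least $k/4$, and the difference is at least $k/5$.
\end{proof}

A \emph{sublinear monomial} is an expression $t^\kappa\prod_ia_i^{\theta_i}$ with rational exponents, where $\theta_i\ge0$ and $\sum_i\theta_i\le1$. The exponent $\kappa$ may have any sign and size.

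\begin{lemma}\label{lem:readout}
For all sublinear monomials $g_1,\dots,g_m$ there are a rational $\eps$ with $0<\eps\le0.01\cdot2^{-d}$ and a list of meters with only linear factors, whose sentence $\psi$ has the following property. Put $t=\rho^\eps$ and $T_i=t^{2^i}$. With high probability,
\[
|a_i-T_i|<\tfrac23\quad(0\le i\le d)
\qquad\text{and}\qquad
v_j/\Lambda=g_j(t,a)+O(\lambda^{-0.08})\quad(1\le j\le m).
\]
\end{lemma}

\begin{proof}
Choose $\eps$ so that also $\eps|\kappa|\le0.01$ for each exponent $\kappa$ of $t$ in the $g_j$. Take the meters
\[
\xi_j(a)=\Lambda\,g_j(t,a)\quad(1\le j\le m),\qquad
\xi_{m+1+i}(a)=\lambda\sqrt{T_ia_i}\quad(0\le i\le d).
\]
Their exponents $\eta$ are $\frac34+\eps\kappa$ and $1+\eps2^{i-1}$, respectively. All are at least $1$ in value. Since $T_i=O(\lambda^{0.01})$ and $\prod_ia_i^{\theta_i}\le|a|$, the first $m$ meters are $O(\lambda^{0.76}|a|)$ and the others are $O(\lambda^{1.01}|a|)$. So Lemma~\ref{lem:distribution} applies, with
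\[
F(a)=\frac{r\lambda}2\sum_{i=0}^d\Bigl(T_i-(\sqrt{a_i}-\sqrt{T_i})^2\Bigr)+r\Lambda\sum_{j=1}^mg_j(t,a).
\]
Let $a_i^*$ be a positive integer minimising $|\sqrt{a_i^*}-\sqrt{T_i}|$. The vector $a^*$ is small.

Call a coordinate $a_i$ \emph{far} if $|a_i-T_i|\ge\frac23$, and suppose that $a$ has a far coordinate. The remaining coordinates are $O(\lambda^{0.01})$, so the far ones add up to $\Omega(\lambda^{-0.01}|a|)$. Compare the first part of $F$ at $a$ and at $a^*$. No coordinate gains, and by Lemma~\ref{lem:gap} each far coordinate loses $\Omega(\lambda^{0.98}a_i)$. The second part of $F$ is non-negative and is $O(\lambda^{0.76}|a|)$. Therefore
\[
F(a)-F(a^*)\le-\Omega(\lambda^{0.97}|a|).
\]
By Lemma~\ref{lem:distribution}(i), the probability of $a$ is at most $\exp(-\Omega(\lambda^{0.97}|a|))$. The sum of these bounds over all $a$ tends to $0$. So with high probability no coordinate is far. Then $a$ is small, and Lemma~\ref{lem:distribution}(ii) gives the estimate for $v_j$.
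\end{proof}

\subsection{Reducing the degree}

Each element has only one image under $f$, which is why our monomials have degree at most $1$ in $a$. This is enough, because $a_i/T_i$ is close to $1$ and we can truncate a Taylor expansion.

\begin{lemma}\label{lem:taylor}
For all $d$ and $\delta\ge1$ there are sublinear monomials $g_1,\dots,g_m$ with the following property. From any $R\in\Z[a_0,\dots,a_d]$ of degree at most $\delta$ one can compute integers $c_1,\dots,c_m$ such that
\[
R(a)=\sum_{j=1}^mc_jg_j(t,a)+O(1/t)
\]
whenever $t\ge1$ and $|a_i-t^{2^i}|\le1$ for all $i$. The implicit constant depends on $R$.
\end{lemma}

\begin{proof}
Let $D=2^d\delta$ and $u_i=(a_i/t^{2^i})^{1/D}$. Let the $g_j$ be all the products $t^k\prod_iu_i^{\alpha_i}$ with $k\in\{0,\dots,D\}$, $\alpha\in\N^{d+1}$ and $|\alpha|\le D$. Each has degree $|\alpha|/D\le1$ in $a$, so it is sublinear.

Substitute $a_i=t^{2^i}u_i^D$ into $R$ and expand around $u=(1,\dots,1)$. We get a finite sum
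\[
R(a)=\sum_\alpha R_\alpha(t)\prod_i(u_i-1)^{\alpha_i},
\]
where each $R_\alpha$ is an integer polynomial of degree at most $D$. Since $|u_i-1|\le|u_i^D-1|\le1/t$, the terms with $|\alpha|>D$ are $O(1/t)$. The other terms expand into an integer combination of the $g_j$.
\end{proof}

\subsection{The reduction}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $K\subseteq\N$ be recursively enumerable. There are a flat, congruence-free sentence $\psi$ of $\PO[1]$ with models of all large sizes, and a computable sequence of sentences $\varphi_y$ of the form $\sum_jc_j\cdot\sharp_x[P_j(x)]\ge0$, such that:
\begin{enumerate}
\item[(a)] if $y\notin K$, then $\mu_n(\varphi_y\mid\psi)\to1$;
\item[(b)] if $y\in K$, then $\mu_n(\varphi_y\mid\psi)$ has lower limit $0$ and upper limit $1$ along every infinite arithmetic progression.
\end{enumerate}
In particular, almost-sure entailment for $\PO[1]$ is not recursively enumerable, even for a fixed premise, and it is undecidable whether $\mu_n(\varphi\mid\psi)$ converges.
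\end{theorem}

\begin{proof}
Take $G(y,w_1,\dots,w_d)$ from Lemma~\ref{lem:mrdp}. We may assume that $G(y,\cdot)$ is never identically zero on $\N^d$, by replacing $G$ with $G^2$ plus the square of a new unknown. Put
\[
R_y(a)=2\,G(y,\ a_1-a_0^2,\ \dots,\ a_d-a_{d-1}^2)^2-1 .
\]
The differences $a_i-a_{i-1}^2$ may be negative. We therefore also arrange, before forming $R_y$, that $G(y,\cdot)$ has no root in $\Z^d$ when $y\notin K$. For this, replace each unknown by a sum of four squares of new unknowns. By Lagrange's theorem, the existence of roots and of non-roots in $\N^d$ is preserved.

The degrees of the $R_y$ are bounded independently of $y$. So Lemma~\ref{lem:taylor} provides one list $g_1,\dots,g_m$ for all of them, with integers $c_j$ computable from $y$. Let $\psi$ be the sentence that Lemma~\ref{lem:readout} gives for this list, and let
\[
\varphi_y\ :=\ \sum_{j=1}^mc_j\cdot\sharp_x[V_{j,1}(x)]\ge0 .
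\]
Fix $y$. Since $t\to\infty$, the two lemmas show that with high probability $\sum_jc_jv_j/\Lambda$ differs from $R_y(a)$ by less than $\frac12$. The value $R_y(a)$ is $-1$ if the differences $a_i-a_{i-1}^2$ form a root of $G(y,\cdot)$, and is at least $1$ otherwise. Hence, with high probability,
\begin{equation}\label{eq:test}
\varphi_y\text{ holds}\iff G(y,\ a_1-a_0^2,\ \dots,\ a_d-a_{d-1}^2)\ne0 .
\end{equation}
This proves (a).

For (b), fix any $w\in\N^d$. For an integer $k_0\ge4|w|+1$, define $k_i=k_{i-1}^2+w_i$ for $1\le i\le d$. Let $\mathcal I(k_0)$ be the set of those $n$ for which $|T_d-k_d|\le\frac14$. For such $n$ we have $|T_i-k_i|\le\frac14$ for all $i$, by downward induction:
\[
|T_{i-1}-k_{i-1}|=\frac{|T_i-k_i+w_i|}{T_{i-1}+k_{i-1}}\le\frac{\frac14+w_i}{k_0}\le\frac14 .
\]
So $k_i$ is the only integer within $\frac23$ of $T_i$. Let $k_0\to\infty$ and $n\in\mathcal I(k_0)$. By Lemma~\ref{lem:readout}, with high probability $a_i=k_i$ for all $i$. The right-hand side of~\eqref{eq:test} then reads $G(y,w)\ne0$.

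Finally, $\log n=e^{-1}T_d^{1/(\eps2^d)}$, and the exponent is at least $100$. So $\mathcal I(k_0)$ is an interval of integers whose left end and length tend to infinity with $k_0$. It meets any given infinite arithmetic progression for all large $k_0$. Taking for $w$ a root of $G(y,\cdot)$ gives the lower limit $0$, and taking a non-root gives the upper limit $1$.

The last claims follow by choosing $K$ non-recursive.
\end{proof}

\begin{theorem}\label{thm:majority}
Majority satisfiability is undecidable for $\PO[1]$, even over a fixed signature.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to a non-recursive $K$. Let $\mathit{even}$ be the sentence $\sharp_x[C(x)]\equiv_20$, where $C$ is a fresh predicate. It has probability exactly $\frac12$ and is independent of the other symbols. For $y,n_0\in\N$ put
\[
\alpha=\psi\wedge\neg\varphi_y\wedge(\sharp_x[\top]\ge n_0),\qquad
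\beta=\psi\wedge\varphi_y,\qquad
\chi_{y,n_0}=(\mathit{even}\wedge\alpha)\vee(\neg\mathit{even}\wedge\neg\beta).
\]
Then $\mu_n(\chi_{y,n_0})=\frac12+\frac12(\mu_n(\alpha)-\mu_n(\beta))$. This exceeds $\frac12$ iff $n\ge n_0$ and $\mu_n(\varphi_y\mid\psi)$ is defined and smaller than $\frac12$. So $y\notin K$ iff $\chi_{y,n_0}$ fails to be majority satisfiable for some $n_0$. A decision procedure would thus make the complement of $K$ recursively enumerable.
\end{proof}

\subsection{Two function symbols}

In Theorem~\ref{thm:main} the models try one tuple after another, so the probabilities oscillate. With quadratic factors, a typical large model exhibits a solution whenever one exists.

\begin{theorem}\label{thm:two}
From a finite system of integer equations of degree at most two, one can compute sentences $\varphi,\psi$ of $\PO[2]$ such that $\psi$ has models of all large sizes, and $\mu_n(\varphi\mid\psi)$ tends to $1$ if the system has a solution in positive integers and to $0$ otherwise. Hence the limit cannot be computed, even under the promise that it exists and is $0$ or $1$.
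\end{theorem}

\begin{proof}
Let the system be $q_1=\dots=q_s=0$, with $s\ge1$, in the unknowns $a_1,\dots,a_d$. The coordinate $a_0$ serves as padding. Put $\sigma=1+|a|$. For a large enough integer $c$, computable from the system, all the polynomials $c\sigma^2$ and $c\sigma^2\pm q_k(a)$ are quadratic factors. With $t=\rho^{1/400}$ define
\[
g_1=t^4\prod_{k=1}^s\bigl((c\sigma^2+q_k)(c\sigma^2-q_k)\bigr)^{1/(4s)},\qquad
g_2=t^4(c\sigma^2)^{1/2},\qquad g_3=1 .
\]
Let $\psi$ be the sentence of the meters $\xi_j=\Lambda g_j$ for $j=1,2,3$, and $\xi_4=\lambda\sqrt{t|a|}$. Let $\varphi$ say that $v_1-v_2+v_3\ge0$. We have $1\le g_1\le g_2=O(\lambda^{0.01}|a|)$, so Lemma~\ref{lem:distribution} applies, with
\[
F(a)=\frac{r\lambda}2\Bigl(t-(\sqrt{|a|}-\sqrt t)^2\Bigr)+r\Lambda(g_1+g_2+g_3).
\]

Choose $a^*$ so that $|a^*|$ minimises $|\sqrt{|a^*|}-\sqrt t|$. If $|a|$ differs from $t$ by at least $\frac23$, then Lemma~\ref{lem:gap} gives $F(a)-F(a^*)\le-\Omega(\lambda^{0.99}|a|)$. Summing the bound of Lemma~\ref{lem:distribution}(i) over these $a$, we see that with high probability $|a|$ is within $\frac23$ of $t$.

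Consider a vector $a$ in this range. If it solves the system, then $g_1=g_2$. Otherwise some $q_k(a)^2$ is at least $1$, and
\[
g_2-g_1\ge g_2\Bigl(1-\bigl(1-c^{-2}\sigma^{-4}\bigr)^{1/(4s)}\Bigr)\ge\frac{g_2}{4sc^2\sigma^4}=\Omega(t).
\]
By Lemma~\ref{lem:distribution}(ii), with high probability $(v_1-v_2+v_3)/\Lambda=g_1-g_2+1+O(\lambda^{-0.08})$. So with high probability $\varphi$ holds iff $a$ solves the system. If there is no solution, the limit is $0$.

Suppose that there is a solution, and let $a$ be a non-solution with $|a|$ within $\frac23$ of $t$. For large $n$ we can pad a fixed solution to a small vector $a'$ with $|a'|=|a|$. Then
\[
F(a)-F(a')=-r\Lambda\bigl(g_2(a)-g_1(a)\bigr)\le-\Omega(\Lambda t).
\]
By Lemma~\ref{lem:distribution}(i), the probability of $a$ is at most $\exp(-\Omega(\Lambda t))$. There are $O(t^{d+1})$ such vectors. So with high probability $a$ is a solution, and the limit is $1$. The final claim follows from Lemma~\ref{lem:mrdp}.
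\end{proof}

\section{Conclusions and future work}

\subsection{Conclusions}

Characteristic vectors decide finite satisfiability for equality-free one-variable Presburger logic with any number of unary functions. Without functions, they also decide almost-sure entailment. We showed that a single function symbol makes the latter problem undecidable, already for a fixed flat premise. The possible characteristic vectors still form a semilinear set, but the most likely ones search for solutions of Diophantine equations.

\subsection{Future work}

We leave three questions open. The first is whether majority satisfiability is decidable for function-free $\PO$. Lemma~\ref{lem:growth} determines model counts only up to constant factors, which is not enough for this. The second is whether Theorem~\ref{thm:two} holds with one function symbol. The third is whether almost-sure entailment is decidable for one-variable logic with a unary function and only threshold or modulo counting. Our construction relies on comparing cardinalities, both within each meter and in the constraints~\eqref{eq:constraints}.

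\end{document}
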